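# Exact Learning of GLAV Schema Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GLAV schema mapping is a finite set of source-to-target tuple-generating dependencies. Efficient exact learning algorithms are known for the GAV and LAV fragments, in which one side of each dependency is a single atom. We give algorithms that allow arbitrary conjunctions on both sides. (1) All GLAV mappings can be learned with polynomially many universal-solution and equivalence queries of polynomial size. If membership queries are also available, the running time is polynomial in the size of the mapping and of the oracle's answers. (2) Membership and equivalence queries alone give polynomial time when the two sides of each dependency share a bounded number of variables. (3) Without this bound, polynomially many membership and equivalence queries suffice when existential variables join atoms through columns reserved for invented values. Results (2) and (3) assume target relations of bounded arity. The algorithms extend the method of essential counterexamples, which Konev, Lutz, Ozaki and Wolter developed for description logic ontologies.

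## 1 Introduction

A schema mapping specifies how data stored under a source schema is to be represented under a target schema. The standard language for this purpose is that of *GLAV mappings* (Fagin et al., 2005a; Kolaitis, 2018). These are finite sets of rules such as

$$\mathsf{Emp}(e,d)\wedge \mathsf{Dept}(d,c)\;\Rightarrow\;\exists o\,\big(\mathsf{Staff}(e,o)\wedge \mathsf{Office}(o,c)\big).$$

The body is a conjunction of source atoms, and the head is an existentially quantified conjunction of target atoms. In a *GAV* mapping every head is one atom without existential variables. In a *LAV* mapping every body is one atom.

Often the intended mapping exists only as a program, or in the mind of a user who can judge examples. Ten Cate, Dalmau and Kolaitis (2013) therefore cast the recovery of a goal mapping $M$ as a problem of exact learning in the sense of Angluin (1988). The learner knows the two schemas and can ask three kinds of questions.

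1. *Membership queries:* "Is the target database $J$ a correct translation of the source database $I$?"
2. *Universal-solution queries:* "What is a most general correct translation of $I$?"
3. *Equivalence queries:* "Is the mapping $H$ equivalent to $M$? If not, on which pair $(I,J)$ do they differ?"

They proved that GAV mappings can be learned in polynomial time. Ten Cate and Dalmau (2022) later obtained results for LAV mappings. To our knowledge, it has remained open whether GLAV mappings can be learned efficiently with any combination of these queries.

Description logics give a reason to expect a negative answer. Konev et al. (2018) showed that $\mathcal{EL}$ ontologies are polynomial time learnable if complex concepts occur only on the left of inclusions, or only on the right. When both are allowed, polynomially many entailment and equivalence queries no longer suffice. We show that for schema mappings, the two techniques behind their positive results can be combined. One decomposes a counterexample until it embeds into a rule of the goal. The other generalises counterexamples by taking products.

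We consider three classes:

- (a) all GLAV mappings;
- (b) $\mathrm{GLAV}_k$ mappings, in which the body and the head of each rule share at most $k$ variables;
- (c) *keyed* GLAV mappings, in which existential variables that join atoms are stored in columns reserved for them, as $o$ is above.

None of these classes restricts the size or the treewidth of bodies and heads. Over fixed schemas, $\mathrm{GLAV}_k$ contains both GAV and LAV for a suitable $k$.

Section 2 introduces the notation. Section 3 answers the question above by learning class (a). The difficulty is that one rule can contribute different parts of its head to the translations of different databases. We show that two such parts can be merged whenever they share a single atom. Sections 4 and 5 dispense with universal-solution queries for classes (b) and (c). We do not know whether these queries can be avoided for all of class (a). Table 1 collects the results, and Section 6 discusses related work.

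| Class | Queries besides equivalence | Result |
|---|---|---|
| GLAV | universal-solution | polynomial query learnable (Theorem 10) |
| GLAV | universal-solution, membership | polynomial time learnable (Theorem 10) |
| $\mathrm{GLAV}_k$, bounded target arity | membership | polynomial time learnable (Theorem 17) |
| keyed GLAV, bounded target arity | membership | polynomial query learnable (Theorem 22) |

*Table 1: Overview of the results.*

## 2 Preliminaries

### 2.1 Schema Mappings

Fix two disjoint finite relational schemas, the *source* and the *target* schema. An *instance* $A$ is a finite set of facts. We write $\mathrm{dom}(A)$ for the set of values in $A$, and call $\|A\|=|A|+|\mathrm{dom}(A)|$ its *size*. A *homomorphism* $h:A\to A'$ is a map on values that sends facts to facts. It is *onto* if $h(A)=A'$. Our termination arguments rest on the following observation:

$$\text{if } h:A\to A' \text{ is onto, then } \|A\|>\|A'\| \text{ or } h \text{ is an isomorphism.}\tag{1}$$

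For a map $f$, we write $A\to_f A'$ if some homomorphism from $A$ to $A'$ agrees with $f$ wherever both are defined. If $f$ is the identity on $\mathrm{dom}(I)$, we write $A\to_I A'$.

An *example* is a pair $(I,J)$ of a source instance and a target instance. The values of $I$ are *source values*, and the other values of $J$ are *nulls*. Nulls may be renamed, and unless stated otherwise we keep them distinct from all other values in use. Link two facts of $J$ if they share a null. The connected components are the *blocks* of $J$, so a fact without nulls is a block by itself. For a map $p$ on $\mathrm{dom}(I)$, we have $J\to_p J'$ exactly when $B\to_p J'$ for all blocks $B$ of $J$.

A *rule* $\Phi\Rightarrow\Psi$ consists of a non-empty source instance $\Phi$, its *body*, and a target instance $\Psi$, its *head*. We call its values variables and its facts atoms. The variables of $\Phi$ are *universal* and the others are *existential*. The *frontier* is the set of universal variables that occur in $\Psi$. An example $(I,J)$ *satisfies* the rule if $\Psi\to_g J$ for every homomorphism $g:\Phi\to I$. A *GLAV mapping* is a finite set of rules. Entailment and equivalence are defined by satisfaction in examples.

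Throughout, $M$ is the goal mapping and $s$ is the sum of $\|\Phi\cup\Psi\|$ over its rules. A *trigger* on $I$ is a pair $t=(\rho,g)$, where $\rho=(\Phi\Rightarrow\Psi)$ is in $M$ and $g:\Phi\to I$ is a homomorphism. An instance $J$ *satisfies* $t$ if $\Psi\to_g J$, and *violates* $t$ otherwise. For a homomorphism $p:I\to I'$, let $pt=(\rho,pg)$. By composition,

$$\text{if } J \text{ satisfies } t \text{ and } J\to_p J', \text{ then } J' \text{ satisfies } pt.\tag{2}$$

We call $J$ a *solution* for $I$, and $(I,J)$ *positive*, if $J$ satisfies all triggers on $I$. Otherwise $(I,J)$ is *negative*.

For a trigger $t=(\rho,g)$, obtain $\Psi_t$ from the head of $\rho$ by applying $g$ and replacing the existential variables by fresh nulls. The union $\mathrm{ch}(I)$ of all $\Psi_t$ with $t$ a trigger on $I$ is a solution for $I$. Moreover, $\mathrm{ch}(I)\to_p J'$ for every homomorphism $p:I\to I'$ and every solution $J'$ for $I'$. A solution $U$ for $I$ is *universal* if $U\to_I J$ for all solutions $J$ for $I$. Since $U\to_I \mathrm{ch}(I)$, a universal solution has the following property:

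$$U\to_p J' \text{ for every homomorphism } p:I\to I' \text{ and every solution } J' \text{ for } I'.\tag{3}$$

A negative example $(I,J)$ is *critical* if $(I\setminus\{e\},J)$ is positive for all $e\in I$. In that case $g$ is onto for every violated trigger $(\rho,g)$, and so $\|I\|\le s$.

### 2.2 Products and Minimal Solutions

The *product* $A\times A'$ contains the fact $R((a_1,a_1'),\dots,(a_n,a_n'))$ whenever $R(a_1,\dots,a_n)\in A$ and $R(a_1',\dots,a_n')\in A'$. Its projections are denoted by $\pi_1$ and $\pi_2$. Triggers $(\rho,g_1)$ on $I_1$ and $(\rho,g_2)$ on $I_2$ combine into the trigger $(\rho,(g_1,g_2))$ on $I_1\times I_2$.

Let $p$ be a map defined on $\mathrm{dom}(I)$, and let $J,J'$ be target instances. We obtain $J\times_p J'$ from $J\times J'$ by renaming $(a,p(a))$ to $a$ for all $a\in\mathrm{dom}(I)$. All other pairs are nulls. Pairing and projecting homomorphisms shows that, for every map $f$ into $\mathrm{dom}(I)$,

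$$A\to_f J\times_p J' \quad\text{iff}\quad A\to_f J \text{ and } A\to_{pf} J'.\tag{4}$$

In particular, $J\times_pJ'\to_I J$ and $J\times_pJ'\to_p J'$. If $p$ is a homomorphism of source instances, then $J\times_pJ'$ satisfies $t$ exactly when $J$ satisfies $t$ and $J'$ satisfies $pt$.

A solution is *minimal* if none of its proper subsets is a solution. The next lemma is a familiar property of cores.

**Lemma 1.** *Let $B$ be a block of a minimal solution $P$ for $I$.*

*(a) Every homomorphism witnessing $B\to_I P$ is injective, maps nulls to nulls and has image $B$.*

*(b) Let $(I',J)$ be an example, and let $h:B\to J$ and $h':J\to P$ be homomorphisms. Suppose that $h'$ maps source values to source values and that $h'h$ witnesses $B\to_I P$. Then $h$ is injective, maps nulls to nulls, and maps $B$ into a single block of $J$.*

**Proof.** (a) Extend the homomorphism by the identity on the other blocks. The image of the extension is a solution by (2), so it is $P$. The extension therefore permutes the values and the facts of $P$. It fixes all source values and all facts outside $B$, and the claim follows.

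(b) By (a), $h'h$ is injective and maps nulls to nulls, so the same holds for $h$. Hence $h$ maps linked facts to linked facts. ∎

### 2.3 Exact Learning

A *membership query* asks whether an example is positive. A *universal-solution query* presents a source instance and receives some universal solution for it. An *equivalence query* presents a GLAV mapping $H$. The answer is "yes" if $H$ is equivalent to $M$, and otherwise a *counterexample*, which satisfies exactly one of $H$ and $M$. A counterexample is called positive or negative according to $M$. The oracle may choose any correct answer.

The learner is deterministic, knows the schemas, and must output a mapping equivalent to $M$. We count the schemas as part of the length of $M$. Following Konev et al. (2018), we distinguish two requirements, each of which must hold at every moment of a run.

- *Polynomial query learnability:* the total length of the queries asked is polynomial in the length of $M$ and of the largest counterexample received.
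- *Polynomial time learnability:* the time used is polynomial in the length of $M$ and of the largest answer received.

With one membership query per fact, the learner can shrink a solution to a minimal one. In the same way it can *minimise* a negative example $(I,J)$, that is, find $I'\subseteq I$ such that $(I',J)$ is critical.

For GAV mappings over fixed schemas, universal solutions are small and can be computed by membership queries. Both facts fail for GLAV.

**Example 2.** Under the rule $\bigwedge_{i\le n}A(x_i)\Rightarrow\exists y\bigwedge_{i\le n}R_i(y,x_i)$, every universal solution for $\{A(0),A(1)\}$ has at least $2^n$ nulls. This is why the time bound must refer to the answers. The query bound does not refer to the size of universal solutions.

Next, compare $A(x)\Rightarrow\exists y\,E(y,y)$ with the rule whose body is $A(x)$ and whose head is an $E$-clique on $n$ existential variables. They agree on all examples with fewer than $n$ values. Hence membership queries alone cannot compute universal solutions.

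## 3 Learning GLAV Mappings

In this section $M$ is arbitrary and the arities are unbounded. Whenever the learner needs a source instance $I$ for the first time, it asks for a universal solution and shrinks it to a minimal solution $U_I$, which is still universal. A *block rule* is a rule $I\Rightarrow B$ with $B$ a block of $U_I$. By (3), $M$ entails every block rule. Our hypotheses consist of block rules, so all counterexamples are negative.

The learner will have to decide whether homomorphisms exist, which is NP-hard in general. For blocks, one membership query settles the question.

**Lemma 3.** *Let $I\Rightarrow B$ be a block rule and $J$ a target instance. Then $B\to_I J$ if and only if $Q=(U_I\setminus B)\cup(B\times_{\mathrm{id}}J)$ is a solution for $I$.*

**Proof.** If $B\to_I J$, then $U_I\to_I Q$ by (4), so $Q$ is a solution. Conversely, let $Q$ be a solution and let $h$ witness $B\to_I Q$. Define $h':Q\to U_I$ as the identity on $U_I\setminus B$ and as the first projection on $B\times_{\mathrm{id}}J$. By Lemma 1(a), $h'h(B)=B$. Thus $h(B)\subseteq B\times_{\mathrm{id}}J$, and (4) gives $B\to_I J$. ∎

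For a homomorphism $p:I\to I'$, let $p(B)$ be the result of applying $p$ to the source values of $B$ while keeping its nulls.

**Definition 4.** A block rule $I\Rightarrow B$ *subsumes* a block rule $I'\Rightarrow B'$ *via* a homomorphism $p:I\to I'$ if $B'\to_{I'}p(B)$. A block rule $I\Rightarrow B$ is *essential* if $B\not\to_I U_{I\setminus\{e\}}$ for all $e\in I$.

Composing homomorphisms shows that subsumption is transitive and that a rule entails every rule it subsumes. For a given $p$, subsumption can be tested by Lemma 3.

**Lemma 5.** *From a block rule $\tau$ with body $I$, one can compute in polynomial time an essential rule $\mathrm{Ess}(\tau)$ that subsumes $\tau$. This takes at most $|I|^2$ universal-solution queries, all on subsets of $I$.*

**Proof.** Let $\tau=(I\Rightarrow B)$. Suppose that $B\to_I U_{I'}$ for some $I'=I\setminus\{e\}$. Since $U_{I'}\to_{I'}U_I$, Lemma 1(b) gives a block $B'$ of $U_{I'}$ with $B\to_I B'$. Then $I'\Rightarrow B'$ subsumes $\tau$ via the inclusion map. Search for such $e$ and $B'$ using Lemma 3, replace $\tau$ by $I'\Rightarrow B'$, and repeat until none exist. ∎

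A first attempt at an algorithm extracts an essential rule from each counterexample and adds it to the hypothesis. This can take exponentially many rounds.

**Example 6.** Let $M$ consist of the rules $A_i(x)\Rightarrow T_i(x)$ for $1\le i\le n$, together with

$$A(x)\wedge\bigwedge_{i}A_i(x_i)\;\Rightarrow\;\exists z\,y_1\dots y_n\Big(E(x,z)\wedge\bigwedge_{i}\big(E(y_i,z)\wedge T_i(y_i)\big)\Big).$$

For $Z\subseteq\{1,\dots,n\}$, let $I_Z=\{A(a),A_1(a_1),\dots,A_n(a_n)\}$, where $a_i=a$ for $i\in Z$ and the values are otherwise distinct. Then $U_{I_Z}$ consists of $J_Z=\{T_1(a_1),\dots,T_n(a_n)\}$ and the block

$$B_Z=\{E(a,z)\}\cup\{E(y_i,z),\,T_i(y_i)\mid i\notin Z\}.$$

Each rule $I_Z\Rightarrow B_Z$ is essential, and $I_Z$ maps to $I_{Z'}$ only if $Z\subseteq Z'$. The oracle can therefore return $(I_Z,J_Z)$ for all sets $Z$ with $\lfloor n/2\rfloor$ elements, one after another.

In this example the bodies differ, and so do the parts of the head that appear as blocks. However, $I_Z\times I_{Z'}$ is isomorphic to $I_{Z\cap Z'}$, whose block contains both $B_Z$ and $B_{Z'}$. This suggests the missing step. A *merge* of block rules with bodies $I_1$ and $I_2$ is a block rule with body $I_1\times I_2$ that subsumes them via $\pi_1$ and $\pi_2$, respectively. The learner looks for a merge by trying each block of $U_{I_1\times I_2}$.

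**Algorithm 1** (GLAV mappings). Start with $H=\emptyset$. While the equivalence query for $H$ returns a counterexample $(I_0,J_0)$:

1. Minimise it to $(I,J_0)$, find a block $B$ of $U_I$ with $B\not\to_I J_0$, and set $\tau:=\mathrm{Ess}(I\Rightarrow B)$.
2. While some $\tau'\in H$ has the same body size as $\tau$, and $\tau$ and $\tau'$ have a merge $\mu$, set $\tau:=\mathrm{Ess}(\mu)$.
3. Add $\tau$ to $H$.

When the oracle answers "yes", return $H$.

The block in Step 1 exists, since $U_I\to_I J_0$ would make $(I,J_0)$ positive.

### Polynomial Bound on the Algorithm

We first locate each block rule $I\Rightarrow B$ inside $M$. We have $B\to_I\mathrm{ch}(I)\to_I U_I$. By Lemma 1(b), the first homomorphism is injective, maps nulls to nulls, and has its image in one block of $\mathrm{ch}(I)$. That block lies in $\Psi_t$ for some trigger $t=(\rho,g)$. For each fact of $B$, choose one atom in the head of $\rho$ that produces its image. Let $\Psi_B$ be the set of chosen atoms.

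We call $(\rho,g,\Psi_B)$ an *origin* of the block rule. It comes with a homomorphism $o$ from $\Psi_B$ onto $B$. This homomorphism agrees with $g$ on universal variables and maps the existential variables of $\Psi_B$ bijectively to the nulls of $B$.

**Lemma 7.** *Let $\tau'=(I'\Rightarrow B')$ be essential.*

*(a) $\|I'\cup B'\|\le s$.*

*(b) If a block rule $\tau=(I\Rightarrow B)$ subsumes $\tau'$, then $\|I\|>\|I'\|$ or $\tau'$ entails $\tau$.*

**Proof.** (a) Let $t=(\rho,g)$ be the trigger in an origin of $\tau'$. If the image of $g$ misses a fact $e$, then $t$ is a trigger on $I'\setminus\{e\}$. This gives $B'\to_{I'}\Psi_t\to_{I'}U_{I'\setminus\{e\}}$, which is excluded. Hence $I'\cup B'$ is a homomorphic image of a subset of the atoms of $\rho$.

(b) Let $\tau$ subsume $\tau'$ via $p$. If $p(I)\subseteq I'\setminus\{e\}$, then (3) gives $B'\to_{I'}p(B)\to_{I'}U_{I'\setminus\{e\}}$, which is again excluded. So $p$ is onto, and by (1) we may assume that it is an isomorphism.

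By (3), $B\to_p U_{I'}\to_{p^{-1}}U_I$. Lemma 1(b) yields a block $B''$ of $U_{I'}$ with $B\to_p B''$. Then $B'\to_{I'}p(B)\to_{I'}B''$, so $B''=B'$ by Lemma 1(a). Thus $\tau'$ subsumes $\tau$ via $p^{-1}$. ∎

The next lemma is the main step. It implies that only $s$ block rules can be pairwise without a merge, although a head may give rise to exponentially many different blocks.

**Lemma 8.** *Let the block rules $I_1\Rightarrow B_1$ and $I_2\Rightarrow B_2$ have origins $(\rho,g_1,\Psi_1)$ and $(\rho,g_2,\Psi_2)$ with $\Psi_1\cap\Psi_2\neq\emptyset$. Then they have a merge.*

**Proof.** Let $U=U_{I_1\times I_2}$. It satisfies the trigger $(\rho,(g_1,g_2))$, as witnessed by some homomorphism $u$ from the head of $\rho$ to $U$. Choose $\alpha\in\Psi_1\cap\Psi_2$, and let $B$ be the block of $U$ that contains $u(\alpha)$.

Fix $i\in\{1,2\}$, and let $o:\Psi_i\to B_i$ be the homomorphism of the origin. By (3), some $v$ witnesses $U\to_{\pi_i}U_{I_i}$. Consider the map on $B_i$ that fixes source values and sends each null $o(y)$ to $v(u(y))$. Its composition with $o$ is the restriction of $vu$ to $\Psi_i$, so it witnesses $B_i\to_{I_i}U_{I_i}$. By Lemma 1(a), it maps nulls to nulls. Since $v$ maps source values to source values, $u(y)$ is a null for every existential variable $y$ of $\Psi_i$.

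The atoms of $\Psi_i$ are connected through existential variables, because $B_i$ is a block. Hence $u(\Psi_i)$ lies in one block of $U$, and this block is $B$ because $\alpha\in\Psi_i$. The map that fixes source values and sends $o(y)$ to $u(y)$ therefore witnesses $B_i\to_{I_i}\pi_i(B)$. So $I_1\times I_2\Rightarrow B$ is a merge. ∎

**Lemma 9.** *Each execution of Step 2 makes at most $s$ replacements, and $H$ never has more than $s^2$ rules.*

**Proof.** In Step 1, the example $(I,J_0)$ satisfies $H$ and does not satisfy $I\Rightarrow B$. Every later value of $\tau$ in this round entails $I\Rightarrow B$, so none is entailed by $H$. In Step 2, the new $\tau$ subsumes the essential rule $\tau'\in H$. By Lemma 7(b), its body is larger than that of $\tau'$, and hence larger than that of the old $\tau$. By Lemma 7(a), this can happen at most $s$ times.

For each rule of $H$, choose an origin $(\rho,g,\Psi_B)$ and an atom $\alpha\in\Psi_B$. Label the rule by $\rho$, $\alpha$ and its body size. If two rules had the same label, then Lemma 8 would have kept Step 2 running when the later one was added. There are at most $s$ pairs $(\rho,\alpha)$ and at most $s$ sizes. ∎

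**Theorem 10.** *GLAV mappings are polynomial time learnable using membership, universal-solution and equivalence queries. The learner asks at most $s^2+1$ equivalence queries. It asks $s^{O(1)}$ universal-solution queries, each on an instance with at most $s^2$ facts. Moreover, GLAV mappings are polynomial query learnable using universal-solution and equivalence queries only.*

**Proof.** By Lemmas 7 and 9, there are at most $s^2$ rounds, and every hypothesis has at most $s^2$ rules of size at most $s$. Universal solutions are needed for critical examples, for products of two bodies of size at most $s$, and in Lemma 5. This gives the stated bounds. All remaining work consists of forming products, deleting facts and applying Lemma 3. It takes time polynomial in the length of $M$ and of the answers.

Without a time bound, the learner can answer a membership query $(I,J)$ itself by testing $U\to_I J$ for a universal solution $U$ for $I$. The only additional universal-solution queries concern the at most $|I_0|$ instances met while minimising each counterexample. ∎

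## 4 Learning $\mathrm{GLAV}_k$ Mappings

We now use membership and equivalence queries only. Fix constants $k$ and $r$. In this section every rule of $M$ has at most $k$ frontier variables, and target relations have arity at most $r$.

Let $F_I$ be the set of all target facts over $\mathrm{dom}(I)$ and one null. It is a solution for $I$ of polynomial size. For a map $p$ on $\mathrm{dom}(I)$, put $p^*J=F_I\times_pJ$. By (4), $A\to_f p^*J$ if and only if $A\to_{pf}J$.

In place of $U_I$, the learner keeps a minimal solution and improves it whenever it meets a more general one. Call a minimal solution *reduced* if each of its blocks contains at most $k$ source values.

**Lemma 11.** *Let $\|I\|\le s$.*

*(a) Every minimal solution $P$ for $I$ satisfies $\|I\cup P\|\le s+s^{k+1}$.*

*(b) From a solution $Q$ for $I$, one can compute in polynomial time a reduced solution $\mathrm{Red}(Q)$ with $\mathrm{Red}(Q)\to_I Q$.*

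*(c) If, in addition, $P$ is a minimal solution with $Q\to_I P$ and $P\not\to_I Q$, then $\|I\cup \mathrm{Red}(Q)\|>\|I\cup P\|$.*

**Proof.** (a) A solution needs only one image of each head for each of the at most $s^k$ assignments to its frontier.

(b) For every $C\subseteq\mathrm{dom}(I)$ with $|C|\le k$, take a copy of $Q$ in which all values outside $C$ become fresh nulls. Each trigger is satisfied by one of the copies, and their union maps to $Q$ fixing source values. Shrink the union to a minimal solution. Each of its blocks lies in one copy.

(c) A homomorphism witnessing $\mathrm{Red}(Q)\to_I P$ is onto, since its image is a solution. Extend it by the identity on $I$ and apply (1). An isomorphism would give $P\to_I \mathrm{Red}(Q)\to_I Q$. ∎

The blocks of a reduced solution need not have origins, so Lemma 8 is not available. We compare examples by their frontier values instead. For this we need a target instance whose violations must use prescribed source values.

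Let $(I,N)$ be critical, $P$ a reduced solution for $I$, and $C\subseteq \mathrm{dom}(I)$. We define the *probe* $W=W(P,N,C)$ in three steps.

- Obtain $Q$ from $P\times N$ by renaming $(c,c)$ to $c$ for $c\in C$, and by identifying every pair $(a,v)$ with $a$ for $a\in\mathrm{dom}(I)\setminus C$. The remaining pairs are nulls.
- Give each $c\in C$ a fresh null $\bar c$, its *twin*. For a target instance $A$, let $A^+$ consist of the facts obtained from facts of $A$ by replacing zero or more occurrences of values of $C$ by their twins.
- For $c\in C$, take a copy $A$ of $P$ with fresh nulls, and let $P_c$ be the set of facts of $A^+$ that do not contain $c$. Put $W=Q^+\cup\bigcup_{c\in C}P_c$.

Sending pairs to their first components, and twins and copies to their originals, gives a homomorphism $\kappa$ that witnesses $W\to_I P$.

**Lemma 12.** *Given a critical $(I,N)$ and a reduced solution $P$ for $I$, one can compute in polynomial time a reduced solution $P'$ with $P'\to_I P$ and a set $C$ with $|C|\le k$ such that $W(P',N,C)$ is not a solution for $I$.*

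**Proof.** Since $N$ is not a solution, $P$ has a block $B$ with $B\not\to_I N$. Let $C$ be the set of source values of $B$, and let $W=W(P,N,C)$. We claim that $B\not\to_I W$.

Suppose that $h$ witnesses $B\to_I W$. By Lemma 1(a), $\kappa h$ maps nulls to nulls. So $h$ maps no null to a source value or a twin. The parts $Q^+$ and $P_c$ share only such values, and hence $h(B)$ lies in one part. That part is not $P_c$, because $B$ contains $c$. So $h(B)\subseteq Q^+$. The facts of $h(B)$ contain neither twins nor values from $\mathrm{dom}(I)\setminus C$. They are therefore facts of $P\times N$, with $c$ written for $(c,c)$. The second projection now gives $B\to_I N$, a contradiction.

The learner tries all $C$ with $|C|\le k$ and stops if some probe is not a solution. Otherwise, by the claim and Lemma 11(c), some probe $W$ has $\|I\cup\mathrm{Red}(W)\|>\|I\cup P\|$. It replaces $P$ by this $\mathrm{Red}(W)$ and repeats. Lemma 11(a) bounds the number of repetitions. ∎

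Let $I_1$ be another source instance and let $f:C\to\mathrm{dom}(I_1)$. Define $\lambda$ on $\mathrm{dom}(I\times I_1)$ by $\lambda(a,b)=\bar a$ if $a\in C$ and $b\ne f(a)$, and $\lambda(a,b)=a$ otherwise. Put $K_f=\lambda^*W$.

**Lemma 13.** *Let $W=W(P,N,C)$ violate the trigger $(\rho,g)$ on $I$, and let $Y$ be the set of frontier variables that $g$ sends into $C$.*

*(a) $N$ violates every trigger $(\rho,g')$ on $I$ with $g'=g$ on $Y$.*

*(b) If $(\rho,g_1)$ is a trigger on $I_1$ with $g_1=fg$ on $Y$, then $K_f$ violates $(\rho,(g,g_1))$.*

*(c) If $K_f$ violates a trigger $t'=(\rho',\gamma)$ on $I\times I_1$, then $N$ violates $\pi_1t'$, and the range of $\gamma$ contains $(c,f(c))$ for all $c\in C$.*

**Proof.** Consider any trigger on $I$. Suppose that its head has a homomorphism to $N$ that agrees with the trigger on the frontier variables sent into $C$. Pairing it with a homomorphism that satisfies the trigger in $P$ shows that $Q$ satisfies the trigger. As $Q\subseteq W$, this proves (a).

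For (b), note that $\lambda\circ(g,g_1)$ agrees with $g$ on the frontier.

For (c), suppose first that $N$ satisfies $\pi_1t'$. By the observation above, so does $Q$. In the witnessing homomorphism, redirect every frontier variable $x$ to $\lambda\gamma(x)$. The result is a homomorphism into $Q^+$, so $K_f$ satisfies $t'$.

Suppose next that $\gamma$ misses $(c,f(c))$. Take a homomorphism that satisfies $\pi_1t'$ in the copy of $P$ used for $P_c$. Redirect every frontier variable $x$ to $\lambda\gamma(x)$, and every existential variable with value $c$ to $\bar c$. The result avoids $c$ and is a homomorphism into $P_c$. Again $K_f$ satisfies $t'$. ∎

While processing a negative counterexample $(I_0,J_0)$, the learner maintains a *state* $(I,p,N,P)$. Here $p:I\to I_0$ is a homomorphism, $(I,N)$ is critical, $P$ is a reduced solution for $I$, and

$$P\times_pJ_0\to_I N.\tag{5}$$

Thus $N$ satisfies every trigger $t$ such that $J_0$ satisfies $pt$. For the *initial state*, minimise the counterexample to $(I,J_0)$, let $p$ be the inclusion, and take $N=J_0$ and $P=\mathrm{Red}(F_I)$. By (4), replacing $P$ by the solution $P'$ of Lemma 12 preserves (5).

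**Lemma 14.** *Let $(I,p,N,P)$ be a state such that $W=W(P,N,C)$ is not a solution for $I$. Let $X\subseteq I\times I_1$ be such that $(X,K_f)$ is critical. If $\|X\|\le\|I\|$, then $f$ extends to a homomorphism from $I$ to $I_1$. If $\|X\|>\|I\|$, then a state with source instance $X$ can be computed in polynomial time, and its size is polynomial in $s$ and $\|J_0\|$.*

**Proof.** By Lemma 13(c) and the criticality of $(I,N)$, the projection $\pi_1:X\to I$ is onto, and $\mathrm{dom}(X)$ contains all pairs $(c,f(c))$. In the first case $\pi_1$ is an isomorphism by (1), and $\pi_2\pi_1^{-1}$ extends $f$.

In the second case, restrict $\pi_1$ to $\mathrm{dom}(X)$. Put $P'=\mathrm{Red}(\pi_1^*P)$ and $D=P'\times_{p\pi_1}J_0$. For each $e\in X$, shrink $K_f$ to a minimal solution $K^e$ for $X\setminus\{e\}$. Let $N'$ be the union of $D$ and all these subsets $K^e$ of $K_f$. We show that $(X,p\pi_1,N',P')$ is a state.

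Condition (5) holds, and $N'$ is a solution for every $X\setminus\{e\}$. The size bound follows from Lemma 11(a). It remains to prove that $(X,N')$ is negative.

We have $D\to_{\pi_1}P$ and $D\to_{p\pi_1}J_0$. By (4) and (5), also $D\to_{\pi_1}N$. Pairing gives $D\to_{\pi_1}Q$. Passing to twins where necessary gives $D\to_\lambda Q^+$, with $\lambda$ restricted to $\mathrm{dom}(X)$. Hence $D\to_X K_f$, and so $N'\to_X K_f$. Since $K_f$ is not a solution for $X$, neither is $N'$. ∎

The learner stores *entries* $(I,W;X,q,P)$. The components $I$ and $W$ never change. The others satisfy three conditions: $q:X\to I$ is a homomorphism, $(X,q^*W)$ is critical, and $P$ is a reduced solution for $X$. The hypothesis $H$ contains $X\Rightarrow B$ for every entry and every block $B$ of its $P$. It is therefore a $\mathrm{GLAV}_k$ mapping.

**Algorithm 2** ($\mathrm{GLAV}_k$ mappings). Start without entries. Ask equivalence queries for $H$ until the answer is "yes", and then return $H$.

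*On a negative counterexample $(I_0,J_0)$*, form the initial state $(I,p,N,P)$ and proceed as follows.

1. Apply Lemma 12, update $P$, and let $W=W(P,N,C)$.
2. Consider each entry, with first component $I_1$, and each $f:C\to\mathrm{dom}(I_1)$. If $(I\times I_1,K_f)$ is negative, minimise it to $(X,K_f)$. If then $\|X\|>\|I\|$, move to the state of Lemma 14 and return to Step 1.
3. If Step 2 found no larger $X$, add the entry $(I,W;I,\mathrm{id},P)$.

*On a positive counterexample $(I_0,J_0)$*, consider each entry $(I,W;X,q,P)$ and each partial map $f$ from $\mathrm{dom}(X)$ to $\mathrm{dom}(I_0)$ defined on at most $k$ values. Carry out the following steps, stopping at the first change.

4. Let $X_f$ consist of the facts of $X\times I_0$ that contain no pair $(a,b)$ with $f(a)$ defined and different from $b$. If $(X_f,(q\pi_1)^*W)$ is positive, go to the next choice. Otherwise minimise it, obtaining $X'\subseteq X_f$.
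5. If $\|X'\|>\|X\|$, replace $X,q,P$ by $X',\,q\pi_1,\,\mathrm{Red}(F_{X'})$.
6. Otherwise $\pi_1:X'\to X$ is an isomorphism. Let $h=\pi_2\pi_1^{-1}$ and $P'=\mathrm{Red}(P\times_hJ_0)$. If $\|X\cup P'\|>\|X\cup P\|$, replace $P$ by $P'$.

The entry in Step 3 is legal: by Lemma 13(a), every trigger violated by $W$ is violated by $N$, so $(I,\mathrm{id}^*W)$ is critical. In Step 6, a violated trigger on $X'$ projects to a violated trigger of the critical example $(X,q^*W)$. So $\pi_1$ is onto and (1) applies. Also, $P\times_hJ_0$ is a solution for $X$ by (4).

### Polynomial Bound on the Algorithm

**Lemma 15.** *Every positive counterexample changes an entry, and each entry is changed at most $s(s+s^{k+1})$ times.*

**Proof.** The counterexample fails some rule $X\Rightarrow B$ of $H$. So $B\not\to_{h_0}J_0$ for some homomorphism $h_0:X\to I_0$. Let $f$ be the restriction of $h_0$ to the source values of $B$. Then $X_f$ contains the copy of $X$ on the pairs $(a,h_0(a))$, so the example in Step 4 is negative.

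If Step 5 does not apply, then $h$ extends $f$, and hence $P\not\to_hJ_0$. By (4), $P\not\to_X P\times_hJ_0$. By Lemma 11(c), Step 6 replaces $P$.

Every change increases the pair $(\|X\|,\|X\cup P\|)$ lexicographically. Its components are at most $s$ and $s+s^{k+1}$. ∎

**Lemma 16.** *There are never more than $(k+1)^ks^2$ entries.*

**Proof.** Fix a moment of the run. For each entry $(I,W;X,q,P)$, choose a trigger $t'$ on $X$ that $q^*W$ violates. Then $W$ violates $qt'=(\rho,g)$. Projecting $t'$ shows that every earlier version of $X$ also carries a trigger that the corresponding version of $q$ sends to $(\rho,g)$.

Let $Y$ be as in Lemma 13. Label the entry by $\rho$, the set $Y$, the partition that $g$ induces on $Y$, and $\|I\|$. There are at most $(k+1)^ks^2$ labels. We show that no label is repeated.

Suppose that an entry, with chosen trigger $(\rho,g)$, was created from the state $(I,p,N,P)$ for the counterexample $(I_0,J_0)$. Suppose that an older entry, with chosen trigger $(\rho,g_1)$, has the same label. Let $(I_1,N_1)$ be the critical example of the state that created it.

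The partitions agree, so there is $f:C\to\mathrm{dom}(I_1)$ with $fg=g_1$ on $Y$. By Lemma 13(b), $(I\times I_1,K_f)$ is negative. Step 2 found no larger instance, so by Lemma 14, $f$ extends to a homomorphism $h:I\to I_1$. Now $hg=g_1$ on $Y$. By Lemma 13(a) for the older entry, $N_1$ violates $(\rho,hg)$. Hence $hg$ is onto, and so is $h$. As $\|I\|=\|I_1\|$, the map $h$ is an isomorphism.

Let $X_1,q_1,P_1$ be the components of the older entry at that time. Then $P_1$ satisfies a trigger that $q_1$ sends to $(\rho,g_1)$. The counterexample satisfied $H$, so $P_1\to_{ph^{-1}q_1}J_0$. By (2), $J_0$ satisfies $(\rho,ph^{-1}g_1)$. By (5), $N$ satisfies $(\rho,h^{-1}g_1)$. But $h^{-1}g_1=g$ on $Y$, which contradicts Lemma 13(a). ∎

**Theorem 17.** *For all fixed $k$ and $r$, $\mathrm{GLAV}_k$ mappings with target relations of arity at most $r$ are polynomial time learnable using membership and equivalence queries. All hypotheses are $\mathrm{GLAV}_k$ mappings.*

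**Proof.** Step 2 returns to Step 1 at most $s$ times per counterexample, because $\|I\|$ grows and $(I,N)$ stays critical. So each negative counterexample adds an entry, and Lemmas 15 and 16 bound the number of rounds. By Lemmas 11 and 14, all states and entries have polynomial size. Each round considers polynomially many maps $f$, and the work for each takes polynomial time. ∎

## 5 Learning Keyed GLAV Mappings

We now drop the bound on the frontier, but keep the bound on the target arity. Suppose that some argument positions of the target relations are declared to be *key positions*, and that the learner knows them. A mapping is *keyed* if each of its rules meets two conditions:

- no universal variable occurs in a key position;
- every existential variable that occurs in two different atoms occurs at least once in a key position.

The first rule of Example 2 is keyed if the first position of each $R_i$ is a key position. So universal solutions can still be exponentially large, and our learner never constructs them.

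We split every head of $M$ into its blocks. This gives an equivalent keyed mapping with at most $s$ rules, each of size at most $s$. In this section, triggers refer to these rules. We also redefine $F_I$ to contain only those facts that have the null in all key positions. It is still a solution for $I$. Hence, for a homomorphism $p$, the instance $p^*J=F_I\times_pJ$ still satisfies $t$ exactly when $J$ satisfies $pt$.

A *test* on $I$ is a pair $(p,J)$, where $p$ is a homomorphism from $I$ to some source instance and $J$ is a target instance. For a list $L$ of tests, let $V(I,L)$ be the set of triggers $t$ on $I$ such that $J$ violates $pt$ for all $(p,J)\in L$.

**Lemma 18.** *One membership query of polynomial size decides whether $V(I,L)$ is empty.*

**Proof.** Let $N$ be the union of the instances $p^*J$ for $(p,J)\in L$, taken with disjoint nulls. All key positions of $N$ hold nulls. So a homomorphism from a head to $N$ sends every existential variable shared by two atoms to a null. The head is one block, so its image lies in a single $p^*J$. The triggers violated by $N$ are therefore exactly those in $V(I,L)$. ∎

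Without keys, unions do not behave in this way. Under $A(x)\Rightarrow\exists y\,(T_1(y)\wedge T_2(y))$, both $\{T_1(a)\}$ and $\{T_2(a)\}$ violate the trigger on $\{A(a)\}$, but their union satisfies it.

**Definition 19.** Let $L$ be a list of tests on $I$, and let $B$ be a target instance. The triple $(I,L,B)$ is *admissible* if $V(I,L)$ is non-empty and $B$ satisfies all its members. It is *essential* if moreover, for every $(\rho,g)\in V(I,L)$, the map $g$ is onto and no proper subset of $B$ satisfies $(\rho,g)$.

In an essential triple, $I\cup B$ is a homomorphic image of a rule, so $\|I\cup B\|\le s$.

**Lemma 20.** *From an admissible triple $(I,L,B)$, one can compute in polynomial time an essential triple $\mathrm{Trim}(I,L,B)=(I',L',B')$ with $I'\subseteq I$, $B'\subseteq B$ and $V(I',L')\subseteq V(I,L)$. At most $|B|$ tests are added, each with a subset of $B$ as its target instance.*

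**Proof.** Delete facts from $I$, restricting the tests, as long as $V(I,L)$ stays non-empty. All triggers that remain in $V(I,L)$ are then onto.

Next, take the facts $e$ of $B$ in turn, and let $L_e$ be $L$ with the additional test $(\mathrm{id},B\setminus\{e\})$. If $V(I,L_e)$ is empty, delete $e$ from $B$. Otherwise replace $L$ by $L_e$. Both actions preserve admissibility.

If $e$ is kept, then all triggers still in $V(I,L)$ are violated by $B\setminus\{e\}$. This remains true, since $B$ and $V(I,L)$ only shrink afterwards. ∎

The learner stores essential triples, and $H$ contains $I\Rightarrow B$ for each stored triple $(I,L,B)$.

**Algorithm 3** (keyed GLAV mappings). Start without triples. While the equivalence query for $H$ returns a counterexample $(I_0,J_0)$:

1. If it is positive, find a stored triple $(I,L,B)$ and a homomorphism $h:I\to I_0$ with $B\not\to_hJ_0$. Replace the triple by $\mathrm{Trim}(I,L,B\times_hJ_0)$.
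2. If it is negative, form for each stored triple $(I,L,B)$ the list $L^\times$ of tests on $I\times I_0$. This list consists of $(\pi_2,J_0)$ and all $(p\pi_1,J)$ with $(p,J)\in L$. If $V(I\times I_0,L^\times)\ne\emptyset$ for some triple, replace one such triple by $\mathrm{Trim}(I\times I_0,L^\times,\pi_1^*B)$.
3. If it is negative and Step 2 replaced nothing, store $\mathrm{Trim}(I_0,[(\mathrm{id},J_0)],F_{I_0})$.

When the oracle answers "yes", return $H$.

By (4), all three arguments of $\mathrm{Trim}$ are admissible.

### Polynomial Bound on the Algorithm

**Lemma 21.** *At most $s$ triples are stored, and every replacement increases $\|I\cup B\|$.*

**Proof.** Assign to a triple the non-empty set of rules that have a trigger in $V(I,L)$. A replacement can only shrink this set, because triggers in $V(I\times I_0,L^\times)$ project into $V(I,L)$. Suppose that a rule assigned to a stored triple also has a trigger on $I_0$ that $J_0$ violates. The two triggers combine into a member of $V(I\times I_0,L^\times)$, so Step 3 is not reached. The assigned sets therefore stay pairwise disjoint, which proves the first claim.

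Now let $(I',L',B')$ replace $(I,L,B)$. There is a homomorphism $\kappa:I'\cup B'\to I\cup B$ that is the identity on $I'$ in Step 1 and agrees with $\pi_1$ on $I'$ in Step 2. Choose $t'\in V(I',L')$. Then $\kappa t'\in V(I,L)$, and $\kappa(B')$ satisfies $\kappa t'$. As $(I,L,B)$ is essential, $\kappa$ is onto. By (1), it remains to show that $\kappa$ is not an isomorphism.

In Step 1, an isomorphism would give $B\to_IB'\to_hJ_0$, against the choice of $h$. In Step 2, it would give a homomorphism $h=\pi_2\kappa^{-1}$ from $I$ to $I_0$. The counterexample satisfies $H$, so $B\to_hJ_0$. By (2), $J_0$ then satisfies $h\kappa t'=\pi_2t'$. This contradicts the presence of the test $(\pi_2,J_0)$. ∎

**Theorem 22.** *Keyed GLAV mappings with target relations of bounded arity are polynomial query learnable using membership queries and at most $s^2+1$ equivalence queries. The learner runs in polynomial time if each positive counterexample comes with a rule of $H$ that it fails and a homomorphism from the body of that rule that witnesses the failure.*

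**Proof.** Essential triples satisfy $\|I\cup B\|\le s$, so by Lemma 21 there are at most $s^2$ rounds. Each instance passed to $\mathrm{Trim}$ is built from one counterexample and at most one stored pair $I,B$, and has polynomial size. By Lemma 20, each round thus adds polynomially many tests of polynomial size. All membership queries are those of Lemma 18. The only operation that may need more than polynomial time is the search for $h$ in Step 1. ∎

## 6 Related Work

**Exact Learning of Schema Mappings.** The closest earlier work is that of ten Cate, Dalmau and Kolaitis (2013), from which we take the three oracles. Their GAV algorithm multiplies the bodies of two rules and minimises the product, and our algorithms inherit this step. They also show that neither membership nor equivalence queries suffice alone, except over unary source schemas. Ten Cate et al. (2018) turned the algorithm into an implemented system.

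In a GAV rule, the single head atom determines both which rules to multiply and how to align their variables. A GLAV head provides no such alignment, and Lemmas 8, 13 and 18 are three ways to do without it. Ten Cate and Dalmau (2022) derive learnability results for LAV mappings from results on conjunctive queries. Over a fixed source schema a LAV rule has only finitely many possible bodies, so bodies need not be generalised there. The probes of Section 4 are similar in spirit to their constructions of structures just below a given one in the homomorphism order.

**Exact Learning of Horn Theories and Ontologies.** Refining stored counterexamples by intersection goes back to Angluin, Frazier and Pitt (1992). The algorithm of Arias and Khardon (2002) for first-order Horn expressions is exponential in the number of variables per clause.

Our plan follows Konev et al. (2018). They make each counterexample *essential*, so that its size is bounded by the goal, and they measure progress by its growth. Our passage to blocks corresponds to their decomposition of right-hand sides, and our origins correspond to their embeddings into canonical models. Our merges extend their products of left-hand sides. Their lower bound for $\mathcal{EL}$ is consistent with our results. It concerns entailment queries, and it feeds the conclusion of one inclusion into the premise of another, which source-to-target rules cannot do. Products and minimisation are also used by Funk, Jung and Lutz (2021) to learn queries under a known ontology.

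**Fitting and Characterising Mappings.** Alexe et al. (2011a) study which mappings are determined by finitely many examples. Alexe et al. (2011b) construct GLAV mappings that fit given universal examples, and Hosemann et al. (2025) study fitting for several classes of tuple-generating dependencies. In those settings the examples are given in advance, and there is no hidden goal to identify. Universal solutions are due to Fagin et al. (2005a). The use of cores and blocks in data exchange is due to Fagin, Kolaitis and Popa (2005b).

## 7 Conclusion

All GLAV mappings can be learned with polynomially many queries in the framework introduced for GAV mappings. For bounded frontiers and for keyed mappings, membership and equivalence queries are enough.

Two questions remain. The first is whether membership and equivalence queries give polynomial query learnability for all GLAV mappings. Theorems 17 and 22 leave the case where the frontier is unbounded and existential variables can join atoms through source values. The second is whether Theorem 22 holds in polynomial time when positive counterexamples come without a witness.

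## References

B. Alexe, B. ten Cate, P. G. Kolaitis and W.-C. Tan. Characterizing schema mappings via data examples. *ACM Transactions on Database Systems* 36(4), 2011a.

B. Alexe, B. ten Cate, P. G. Kolaitis and W.-C. Tan. Designing and refining schema mappings via data examples. In *SIGMOD*, 2011b.

D. Angluin. Queries and concept learning. *Machine Learning* 2(4), 1988.

D. Angluin, M. Frazier and L. Pitt. Learning conjunctions of Horn clauses. *Machine Learning* 9, 1992.

M. Arias and R. Khardon. Learning closed Horn expressions. *Information and Computation* 178(1), 2002.

B. ten Cate and V. Dalmau. Conjunctive queries: unique characterizations and exact learnability. *ACM Transactions on Database Systems* 47(4), 2022.

B. ten Cate, V. Dalmau and P. G. Kolaitis. Learning schema mappings. *ACM Transactions on Database Systems* 38(4), 2013.

B. ten Cate, P. G. Kolaitis, K. Qian and W.-C. Tan. Active learning of GAV schema mappings. In *PODS*, 2018.

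R. Fagin, P. G. Kolaitis, R. J. Miller and L. Popa. Data exchange: semantics and query answering. *Theoretical Computer Science* 336(1), 2005a.

R. Fagin, P. G. Kolaitis and L. Popa. Data exchange: getting to the core. *ACM Transactions on Database Systems* 30(1), 2005b.

M. Funk, J. C. Jung and C. Lutz. Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies. In *IJCAI*, 2021.

S. Hosemann, J. C. Jung, C. Lutz and S. Rudolph. Fitting ontologies and constraints to relational structures. In *KR*, 2025.

P. G. Kolaitis. Reflections on schema mappings, data exchange, and metadata management. In *PODS*, 2018.

B. Konev, C. Lutz, A. Ozaki and F. Wolter. Exact learning of lightweight description logic ontologies. *Journal of Machine Learning Research* 18(201), 2018. arXiv:1709.07314.
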